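# Label noise lowers the rank needed for a benign landscape from $n^{1/2}$ to $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with weight decay for predictors that are linear in a matrix $UU^\top$ of rank at most $r$. Examples are networks with quadratic activation and low-rank adaptation (LoRA) in the linearized regime. For an arbitrary design with $n$ examples, existing results exclude spurious local minima only when $r$ is of order $\sqrt n$. We show that when the labels carry Gaussian noise, rank $O((n\ln n)^{1/4})$ is enough: with high probability, every second-order stationary point is an exact global minimizer. The features need only be bounded, and the dimension does not enter. We also construct bounded designs with non-global local minima at rank of order $n^{1/4}$, so the exponent is optimal. The proof differentiates spurious points with respect to the labels and uses the derivative to bound the volume of the set of label vectors that admit them.

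## 1 Introduction

A common way to fit a large matrix is to write it as a product of thin factors and run a local method on the factors. The resulting problem is non-convex, and one would like to know how thin the factors can be before bad local minima appear. We study this question for

$$
L_\lambda(U)=\frac1{2n}\sum_{i=1}^n\big(\langle A_i,UU^\top\rangle-y_i\big)^2+\lambda\|U\|_F^2,\qquad U\in\mathbb R^{d\times r}, \tag{1}
$$

where $A_1,\dots,A_n$ are *fixed* symmetric matrices. Depending on the application, $r$ is the width of a quadratic network, the rank of a LoRA adapter, or the rank of a Burer–Monteiro factorization.

For a general design, the known answer comes from counting dimensions. If $r(r+1)/2>n$, then after an arbitrarily small random perturbation of the regularizer, every second-order stationary point is globally optimal. This was shown for semidefinite programs by Boumal et al. (2016) and Bhojanapalli et al. (2018), for quadratic networks by Du and Lee (2018), and for LoRA by Jang et al. (2024). For semidefinite programs the count is essentially exact (Waldspurger and Waters, 2020). Much smaller ranks suffice under restricted isometry or strong convexity assumptions, but no design satisfies these when $d\gg n$.

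We ask whether $\sqrt n$ is the true threshold for a *learning* problem with a general design. A dimension count treats all $n$ directions in label space alike. With noisy labels, however, a predictor of moderate norm can follow the noise in only a few of them, which suggests that $n$ should be replaced by a number of degrees of freedom. The difficulty is that the conclusion has to cover all local minima at once, and there may be exponentially many.

**Our contributions.** Let $\sigma$ be the noise level, let $B$ bound the trace of the target matrix, and let the features have norm at most one. With the usual choice $\lambda\asymp\sigma/\sqrt n$, we show that the smallest rank which guarantees the absence of spurious points is

$$
r\asymp n^{1/4}\sqrt{B/\sigma},
$$

up to a factor $(\ln n)^{1/4}$, throughout the range in which this quantity is below $\sqrt n$ (Theorem 1).

The upper bound follows from a statement that holds for any amount of weight decay and for other smooth losses: spurious points must have large norm (Theorem 2). We also give a version adapted to the spectrum of the features, in which the $n$ of the condition $r^2\gtrsim n$ is replaced by a log-determinant of the kernel matrix (Theorem 3). That version is tight up to constants. Further related work is discussed in Appendix A.

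## 2 Preliminaries

**Definitions.** We write $\mathbb S^d$ for the symmetric $d\times d$ matrices with the Frobenius inner product. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $M^\dagger$ is the pseudo-inverse. For symmetric $M$, the positive part is $M_+$ and the number of negative eigenvalues is $n_-(M)$. The letters $C,c$ denote positive universal constants.

### 2.1 Setting

Let $\mathcal AX=(\langle A_i,X\rangle)_{i\le n}$, and let $K=\mathcal A\mathcal A^*$ be the kernel matrix, so that $K_{ij}=\langle A_i,A_j\rangle$. The labels are

$$
y=\mu+\sigma g,\qquad g\sim\mathcal N(0,I_n),
$$

where $\mu\in\mathbb R^n$ is fixed and arbitrary. We consider objectives $U\mapsto\Phi(UU^\top)$ with

$$
\Phi(X)=\ell(\mathcal AX-y)+\langle\Lambda,X\rangle,\qquad \Lambda\in\mathbb S^d. \tag{2}
$$

The loss $\ell:\mathbb R^n\to\mathbb R$ is assumed to be $C^2$, to have a positive definite Hessian, and to be definable in an o-minimal structure on the real field. Problem (1) is the case $\ell(u)=\|u\|^2/(2n)$ and $\Lambda=\lambda I$. For that case, "definable" can be read as "semialgebraic" everywhere.

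To a point $U$ we attach

$$
X=UU^\top,\qquad u=\mathcal AX-y,\qquad R=\nabla^2\ell(u),\qquad S=\nabla\Phi(X)=\Lambda+\mathcal A^*\nabla\ell(u).
$$

The point is *stationary* if $SU=0$. It is *second-order stationary* if, in addition,

$$
2\langle S,\dot U\dot U^\top\rangle+\|R^{1/2}\mathcal A(U\dot U^\top+\dot UU^\top)\|^2\ge0\quad\text{for all }\dot U. \tag{3}
$$

Every local minimizer is second-order stationary.

**Definition 1 (Spurious point).** A second-order stationary point is *spurious* if $X$ does not minimize $\Phi$ over all positive semidefinite (PSD) matrices of any rank. By convexity, this is equivalent to $n_-(S)\ge1$.

A spurious point has rank $r$ (Journée et al., 2010). Indeed, if $Ue=0$ for some $e\neq0$, then (3) with $\dot U=ve^\top$ gives $v^\top Sv\ge0$ for every $v$.

At a stationary point of rank $r$ we have $SX=0$, so there is an orthonormal basis in which

$$
X=\sum_{b\le r}x_be_be_b^\top,\qquad S=\sum_{a>r}s_ae_ae_a^\top,\qquad x_b>0 .
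$$

Set $s_a=0$ for $a\le r$. Let $E_{aa}=e_ae_a^\top$ and $E_{ab}=(e_ae_b^\top+e_be_a^\top)/\sqrt2$ for $a\ne b$. The tangent space to the rank-$r$ matrices at $X$, and its subspace of matrices supported on the range of $X$, are

$$
\mathcal T=\operatorname{span}\{E_{ab}:b\le r\},\qquad \mathcal F=\operatorname{span}\{E_{ab}:a,b\le r\}.
$$

Define linear operators on $\mathcal T$ by

$$
\Sigma E_{ab}=\frac{s_a}{x_b}E_{ab},\qquad J=R^{1/2}\mathcal A|_{\mathcal T},\qquad H=\Sigma+J^\top J. \tag{4}
$$

The matrix $\xi=U\dot U^\top+\dot UU^\top$ ranges over $\mathcal T$, and the left side of (3) equals $\langle\xi,H\xi\rangle$. Hence (3) says that $H\succeq0$. Note also that $n_-(\Sigma)=r\,n_-(S)$.

## 3 Main results

Our main result determines the threshold for problem (1). Write

$$
\rho=B\sqrt n/\sigma .
$$

**Theorem 1.**

*(i) Suppose that $\operatorname{tr}K\le n$ and that $\|\mathcal AX-\mu\|$ has a minimizer $X^\star$ over the PSD cone with $\operatorname{tr}X^\star\le B$. Let $\delta\in(0,1)$ and suppose that*

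$$
\lambda\ge\frac{2\sigma}{\sqrt n}\Big(1+\sqrt{2\ln(1/\delta)}\Big),\qquad r^2\ge C\rho\sqrt{\ln(2r)} .
$$

*Then with probability at least $1-\delta-e^{-r^2}$, the objective $L_\lambda$ has no spurious point.*

*(ii) Suppose that $\lambda\ge2\sigma/\sqrt n$ and $4\le r^2\le c\min\{n,B/\lambda\}$. Then there are a design with $\|A_i\|_F\le1$ and a rank-one $X^\star\succeq0$ with $\operatorname{tr}X^\star\le B$ such that, for $\mu=\mathcal AX^\star$, the objective $L_\lambda$ has a non-global local minimizer with probability at least $0.9$.*

For constant $\delta$ and the smallest $\lambda$ allowed in (i), we have $B/\lambda\asymp\rho$. The two parts then match up to the logarithm whenever $\rho\le n$. This value of $\lambda$ is the standard one for trace-norm regression without design assumptions, and it yields in-sample squared error $O(B\sigma/\sqrt n)$.

**Quadratic networks and LoRA.** If $A_i=z_iz_i^\top$ for inputs $z_i$, then (1) trains a network with $r$ quadratic neurons.

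Linearized LoRA predicts $f_0(z_i)+\langle G_i,U_1U_2^\top\rangle$, where $f_0$ is the frozen model and $G_i$ is its gradient in the adapted weights. To obtain (1), subtract $f_0(z_i)$ from the labels and take

$$
U=\begin{pmatrix}U_1\\U_2\end{pmatrix},\qquad A_i=\frac12\begin{pmatrix}0&G_i\\G_i^\top&0\end{pmatrix}.
$$

Part (i) then says that at rank $O((n\ln n)^{1/4})$, every second-order stationary point of LoRA solves linearized full fine-tuning with a nuclear-norm penalty. Since $\mu$ is arbitrary, the noise may also be added by the learner.

**Arbitrary weight decay and other losses.** The conditions on $\lambda$ and $X^\star$ in part (i) are used only to bound the norm of spurious points. The underlying result is the following.

**Theorem 2.** *Consider any objective of the form (2). If*

$$
r^2\ge C\,\frac B\sigma\sqrt{\operatorname{tr}(K)\ln(2r)},
$$

*then with probability at least $1-e^{-r^2}$ there is no spurious point with $\|U\|_F^2\le B$.*

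For (1) with $\lambda>0$, stationarity gives $n\lambda\operatorname{tr}X=\langle y-\mathcal AX,\mathcal AX\rangle\le\|y\|^2/4$. So for constant weight decay and labels of constant size, Theorem 2 covers the entire landscape without reference to a target matrix.

The theorem also applies to the logistic loss, which is definable by Wilkie (1996). In that case $-y$ is the vector of frozen logits, perturbed by Gaussian noise.

**Relationship to the effective dimension of the kernel.** If we measure $UU^\top$ in operator norm, the bound can be expressed through the information gain familiar from kernel methods (Srinivas et al., 2010).

**Theorem 3.** *For any objective of the form (2),*

$$
\mathbb P\big\{\text{some spurious point has }\|UU^\top\|_{\rm op}\le B\big\}\le e^{-r^2/4}\det\Big(I+\frac{60B^2}{r\sigma^2}K\Big)^{1/2}.
$$

If $\operatorname{tr}K\le n$, the right side is at most $e^{-r^2/8}$ once $r^3\ge240\rho^2$. Suppose instead that the $i$-th eigenvalue of $K$ is at most $ni^{-\alpha}$ for some $\alpha>1$. Comparison with an integral bounds the log-determinant by $C_\alpha(\rho^2/r)^{1/\alpha}$, so rank of order $\rho^{2/(2\alpha+1)}$ suffices.

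**Tightness.** One construction gives all of our lower bounds.

**Proposition 1.** *Let $r\ge2$, $n\ge r(r+3)/2$ and $\lambda>0$. Suppose that*

$$
\gamma_2\ge\gamma_1\ge Cr\sigma^2/B^2,\qquad \gamma_2\ge Cn\lambda r/B .
$$

*There is a design whose kernel has nonzero eigenvalues $\gamma_1$ and $\gamma_2$, with multiplicities $r(r+1)/2-1$ and $r+1$, and there is a rank-one $X^\star\succeq0$ of trace $B/2$, such that the following holds for $\mu=\mathcal AX^\star$. With probability at least $0.9$, the objective $L_\lambda$ has a non-global local minimizer with $\|UU^\top\|_{\rm op}\le B$.*

Take $\gamma_1=\gamma_2=Cr\sigma^2/B^2$ and $\lambda$ small. The log-determinant in Theorem 3 is then $O(r^2)$, and spurious points exist. The same choice shows that the thresholds $\rho^{2/3}$ and $\rho^{2/(2\alpha+1)}$ are optimal up to constants while they are below $\sqrt n$. Theorem 3 and Proposition 1 are proved in Appendix B.

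**What is not covered.** The lower bounds range over all symmetric designs, so special families, such as rank-one features, may have smaller thresholds. For $\lambda\gg\sigma/\sqrt n$, the two parts of Theorem 1 do not match. Our results describe the landscape and do not bound the running time of an algorithm.

## 4 Proof of Theorem 1

We begin with a deterministic statement about the general objective (2). It says that the set of bad label vectors can be spread over a much larger volume by adding the predictions of a matrix of controlled size.

**Theorem 4.** *Fix $\Omega\succ0$ and $t>1$. Let $\mathcal B$ be the set of $y\in\mathbb R^n$ for which there is a spurious point with $UU^\top\preceq\Omega$. There is a measurable map $\Delta:\mathcal B\to\mathbb S^d$ with $0\preceq\Delta(y)\preceq2t\Omega$ and $m(y):=\operatorname{rank}\Delta(y)>r$ such that, for every measurable $f\ge0$,*

$$
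\int_{\mathcal B}t^{\,r\,m(y)/2}\,f\big(y+\mathcal A\Delta(y)\big)\,dy\le\int_{\mathbb R^n}f(v)\,dv .
$$

We use two standard facts about definable sets (van den Dries, 1998, Chapters 6 and 7).

- **(D1)** From a definable family of nonempty sets, one can select an element of each by a definable map.
- **(D2)** A definable map on a subset of $\mathbb R^n$ is $C^1$ on a definable open set that covers its domain up to a Lebesgue null set.

### 4.1 Differentiating a stationary point in the labels

Let $y\mapsto U(y)$ be a $C^1$ family of rank-$r$ stationary points on an open set. A dot denotes the derivative in a direction $\dot y$. Put

$$
\xi=\dot X\in\mathcal T,\qquad p=R^{1/2}\dot y,\qquad q=-R^{1/2}\dot u=p-J\xi .
$$

Part (a) of the next lemma is the implicit differentiation formula for a regularized minimizer, as in Kuzborskij and Abbasi Yadkori (2025, Lemma 1). We need it when the Hessian may be singular or indefinite.

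**Lemma 1.** *At every point of the open set:*

*(a) $J^\top q=\Sigma\xi$, or equivalently $H\xi=J^\top p$.*

*(b) $\ker H=\ker\Sigma\cap\ker J$.*

*(c) The matrix $Q=-R^{1/2}(\partial u/\partial y)R^{-1/2}$ is symmetric, and $n_-(H)=r\,n_-(S)-n_-(Q)$.*

*Proof.* Differentiate $SX=0$. For $b\le r$, the $(a,b)$ entry gives $\dot S_{ab}x_b+s_a\xi_{ab}=0$. Thus the projection of $\dot S$ onto $\mathcal T$ is $-\Sigma\xi$. On the other hand,

$$
\dot S=\mathcal A^*R\dot u=-\mathcal A^*R^{1/2}q, \tag{5}
$$

whose projection onto $\mathcal T$ is $-J^\top q$. This proves (a).

Since $p$ is arbitrary, (a) shows that the range of $J^\top$ lies in the range of $H$. Hence $\ker H\subset\ker J$, and (b) follows from $H=\Sigma+J^\top J$.

By (a) and (b), $J\xi=JH^\dagger J^\top p$, so $Q=I-JH^\dagger J^\top$. Since $HH^\dagger J^\top=J^\top$, all $(\eta,v)\in\mathcal T\times\mathbb R^n$ satisfy

$$
\langle\eta,\Sigma\eta\rangle+\|v-J\eta\|^2=\big\langle\eta-H^\dagger J^\top v,\;H(\eta-H^\dagger J^\top v)\big\rangle+v^\top Qv .
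$$

Sylvester's law of inertia gives $n_-(\Sigma)=n_-(H)+n_-(Q)$, which is (c). ∎

By (c), the residual map $y\mapsto u(y)$ alone determines whether a family is second-order stationary. This rules out flat directions inside the range of a spurious point.

**Lemma 2.** *Let $y\mapsto U(y)$ be a definable $C^1$ family of spurious points on an open set. For almost every $y$ in this set, $\mathcal A$ is injective on $\mathcal F$.*

*Proof.* Suppose that injectivity fails on a set of positive measure. This set is definable. For $y$ in it, take a nonzero $\eta\in\mathcal F\cap\ker\mathcal A$, with its sign chosen so that it has a negative eigenvalue.

The matrix $X'=X+\theta\eta$ is PSD of rank $r$ for $\theta$ in a bounded interval $[0,\theta_0)$, and its smallest positive eigenvalue $x'$ tends to zero as $\theta\to\theta_0$. It has the same $u$, $R$ and $S$ as $X$, and $SX'=0$. Its operator $H'$ from (4) has a diagonal entry at most

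$$
\lambda_{\min}(S)/x'+\|R^{1/2}\mathcal A\|_{\rm op}^2,
$$

which is negative for $\theta$ close to $\theta_0$.

So for each such $y$ there is a rank-$r$ stationary point with the same residual as $U(y)$ and with $n_-(H')\ge1$. By (D1) and (D2), these points can be chosen to form a $C^1$ family on a nonempty open set. There the two families have the same $S$ and the same $Q$. Lemma 1(c) gives $n_-(H')=n_-(H)=0$, a contradiction. ∎

### 4.2 Proof of Theorem 4

The gain in volume comes from the following determinant inequality.

**Lemma 3.** *Let $\Sigma$ and $\Gamma$ be diagonal matrices and let $t\ge1$. Suppose that $\Gamma_{ii}=t$ when $\Sigma_{ii}\ge0$, and $\Gamma_{ii}\le-t$ when $\Sigma_{ii}<0$. Suppose also that $H=\Sigma+J^\top J\succ0$ and $N\succeq I$. Then*

$$
\mathcal L=N(I-JH^{-1}J^\top)+J\Gamma H^{-1}J^\top
$$

*satisfies $|\det\mathcal L|\ge t^{\dim\ker\Sigma+n_-(\Sigma)}$.*

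*Proof.* For $D\succeq0$, define

$$
\Theta(N,D)=\det\begin{pmatrix}N&J\\-J^\top&D\end{pmatrix}=\det N\,\det(D+J^\top N^{-1}J).
$$

This is nondecreasing in $D$. For $D\succ0$ it also equals $\det D\,\det(N+JD^{-1}J^\top)$, so it is nondecreasing in $N$. By continuity, the latter holds for all $D\succeq0$. Next,

$$
\begin{pmatrix}N&J\\-J^\top&\Sigma\Gamma^{-1}\end{pmatrix}\begin{pmatrix}I&-J\\0&\Gamma\end{pmatrix}=\begin{pmatrix}N&J\Gamma-NJ\\-J^\top&H\end{pmatrix}.
$$

The Schur complement of $H$ on the right is $\mathcal L$. Since $\Sigma\Gamma^{-1}\succeq\Sigma_+/t$, we obtain

$$
\det H\,|\det\mathcal L|=|\det\Gamma|\,\Theta(N,\Sigma\Gamma^{-1})\ge|\det\Gamma|\det(\Sigma_+/t+J^\top J).
$$

Let $n_+=\operatorname{rank}\Sigma_+$. Expansion in principal minors shows that $\theta\mapsto\det(\theta\Sigma_++J^\top J)$ is a polynomial of degree at most $n_+$ with nonnegative coefficients. Therefore

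$$
\det(\Sigma_+/t+J^\top J)\ge t^{-n_+}\det(\Sigma_++J^\top J)\ge t^{-n_+}\det H,
$$

where the last step uses $0\prec H\preceq\Sigma_++J^\top J$. Finally, $|\det\Gamma|\ge t^{\,n_++\dim\ker\Sigma+n_-(\Sigma)}$. ∎

*Proof of Theorem 4.* Substituting $U=\Omega^{1/2}U'$ replaces $A_i$ and $\Lambda$ by $\Omega^{1/2}A_i\Omega^{1/2}$ and $\Omega^{1/2}\Lambda\Omega^{1/2}$, and it preserves spurious points. We may therefore assume that $\Omega=I$.

By (D1), select definably, for each $y\in\mathcal B$, a spurious point with $X\preceq I$. Let $P$ be the projector onto the negative eigenspace of its matrix $S$, and let $j=\operatorname{rank}P\ge1$. Define

$$
Y=tX+2tP,\qquad\Delta=Y-X,\qquad\Psi(y)=y+\mathcal A\Delta=\mathcal AY-u .
$$

The ranges of $X$ and $P$ are orthogonal. Hence $0\preceq\Delta\preceq Y\preceq2tI$ and $m=r+j$.

*Step 1: $\Psi$ is injective.* Since $SX=0$, the matrix $Y$ minimizes $\langle S,\cdot\rangle$ over $\{Y':0\preceq Y'\preceq2tI\}$. Suppose that $\Psi(y)=\Psi(y')$, and mark the objects attached to $y'$ with primes. Then $u-u'=\mathcal A(Y-Y')$, so

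$$
\langle\nabla\ell(u)-\nabla\ell(u'),\,u-u'\rangle=\langle S-S',\,Y-Y'\rangle\le0 .
$$

Strict convexity gives $u=u'$, and hence $S=S'$ and $P=P'$. It follows that $\mathcal AX=\mathcal AX'$, and so $y=y'$.

*Step 2: the derivative of $\Psi$.* By (D2), after discarding a null set we may assume that $\mathcal B$ is open, the selection is $C^1$, and $j$ is locally constant. Locally, $P$ is then the spectral projector onto the $j$ lowest eigenvalues of $S$, which are separated from the others. So $P$ and $\Psi$ are $C^1$.

Put $w_{ab}=R^{1/2}\mathcal AE_{ab}$. First-order perturbation theory and (5) give

$$
\dot P=\sum_{s_a<0\le s_b}\frac{\langle\dot S,E_{ab}\rangle}{s_a-s_b}E_{ab}=\sum_{s_a<0\le s_b}\frac{\langle q,w_{ab}\rangle}{s_b-s_a}E_{ab}.
$$

For $b\le r$, Lemma 1(a) gives $\langle q,w_{ab}\rangle=(s_a/x_b)\langle\xi,E_{ab}\rangle$. The coefficient of such an $E_{ab}$ is therefore $-\langle\xi,E_{ab}\rangle/x_b$. Consequently,

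$$
R^{1/2}\dot\Psi=q+R^{1/2}\mathcal A(t\xi+2t\dot P)=Nq+J\Gamma\xi, \tag{6}
$$

where

$$
N=I+2t\sum_{\substack{s_a<0\le s_b\\ b>r}}\frac{w_{ab}w_{ab}^\top}{s_b-s_a}\succeq I,
$$

and $\Gamma$ is the operator on $\mathcal T$ given, for $b\le r$, by

$$
\Gamma E_{ab}=\begin{cases}(t-2t/x_b)E_{ab},&s_a<0,\\ tE_{ab},&s_a\ge0.\end{cases}
$$

Since $x_b\le1$, we have $t-2t/x_b\le-t$.

*Step 3: the Jacobian determinant.* By Lemma 1(b), both $\Sigma$ and $J$ vanish on $\ker H$, and $\Gamma=tI$ there. So $\mathcal T'=(\ker H)^\perp$ is invariant under the commuting operators $\Sigma$ and $\Gamma$. Projecting $\xi$ onto $\mathcal T'$ changes neither $J\xi$ nor $J\Gamma\xi$.

On $\mathcal T'$ we have $H\succ0$, and the projected $\xi$ equals $H^{-1}J^\top p$. Thus (6) reads $R^{1/2}\dot\Psi=\mathcal LR^{1/2}\dot y$, where $\mathcal L$ is the matrix of Lemma 3 for the operators restricted to $\mathcal T'$.

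The restriction of $\Sigma$ has $rj$ negative eigenvalues. Its kernel has dimension

$$
\dim\ker\Sigma-\dim(\ker\Sigma\cap\ker J)=\operatorname{rank}(J|_{\ker\Sigma}).
$$

Since $\mathcal F\subset\ker\Sigma$, Lemma 2 shows that this is at least $r(r+1)/2$ for almost every $y$. Lemma 3 now gives

$$
|\det D\Psi(y)|\ge t^{\,r(r+1)/2+rj}\ge t^{\,rm/2}\quad\text{for almost every }y\in\mathcal B .
$$

The change of variables formula for the injective $C^1$ map $\Psi$ completes the proof. ∎

### 4.3 From volume to probability: proof of Theorem 2

We pass to the Gaussian measure through a known bound on the Wills functional.

**Lemma 4 (McMullen, 1991; Vitale, 1996).** *Let $\varphi$ be the density of $\mathcal N(\mu,\sigma^2I_n)$, and let $\mathcal K\subset\mathbb R^n$ be compact and nonempty. Then*

$$
\int\sup_{a\in\mathcal K}\varphi(v-a)\,dv\le\exp\Big(\frac1\sigma\,\mathbb E\sup_{a\in\mathcal K}\langle g,a\rangle\Big).
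$$

Let $G=\sum_ig_iA_i$. Write $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values, and set

$$
w(\Omega)=\mathbb E\|\Omega^{1/2}G\Omega^{1/2}\|_{(r)} .
$$

A matrix of trace $B$ has only a few eigenvalues of order $B$, so the choice $\Omega=BI$ would be wasteful. We use a family of smaller matrices instead. The next lemma is proved in Appendix C.

**Lemma 5.** *There is a set $\mathcal O$ of at most $e^{C_1r^2}$ positive definite matrices, where $C_1$ is universal, with two properties. Every $U\in\mathbb R^{d\times r}$ with $\|U\|_F^2\le B$ satisfies $UU^\top\preceq\Omega$ for some $\Omega\in\mathcal O$. Every $\Omega\in\mathcal O$ satisfies $w(\Omega)\le CB\sqrt{\operatorname{tr}(K)\ln(2r)}$.*

*Proof of Theorem 2.* We may assume that $r<d$, since otherwise there is no spurious point. Choose $t$ with $\ln t=4(C_1+1)$ and fix $\Omega\in\mathcal O$. For $r<m\le d$, let

$$
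\mathcal K_m=\{\mathcal A\Delta:\ 0\preceq\Delta\preceq2t\Omega,\ \operatorname{rank}\Delta\le m\}.
$$

Since $\|\cdot\|_{(m)}\le(m/r)\|\cdot\|_{(r)}$, we have $\mathbb E\sup_{a\in\mathcal K_m}\langle g,a\rangle\le2t(m/r)\,w(\Omega)$.

Apply Theorem 4 with $f(v)=\sup_{a\in\mathcal K_m}\varphi(v-a)$. Whenever $m(y)=m$, we have $f(y+\mathcal A\Delta(y))\ge\varphi(y)$. Lemma 4 therefore gives

$$
\mathbb P\{y\in\mathcal B,\ m(y)=m\}\le t^{-rm/2}\exp\Big(\frac{2tm\,w(\Omega)}{r\sigma}\Big)\le t^{-rm/4}.
$$

The last step requires $r^2\ge8t\,w(\Omega)/(\sigma\ln t)$, which follows from Lemma 5 and the assumption on $r$. The sum over $m>r$ is at most $t^{-r^2/4}=e^{-(C_1+1)r^2}$. A union bound over $\mathcal O$ finishes the proof. ∎

### 4.4 Completing the proof of Theorem 1

*Part (i).* The function $g\mapsto\|G\|_F$ is $\sqrt n$-Lipschitz and has mean at most $\sqrt n$. By Gaussian concentration, $\sigma\|G\|_{\rm op}/n\le\lambda/2$ with probability at least $1-\delta$. We show that on this event every spurious point has $\operatorname{tr}X\le6B$.

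The diagonal entries of $H$ are nonnegative, so $-s_a/x_b\le\|\mathcal AE_{ab}\|^2/n$ for $a>r\ge b$. The $E_{ab}$ are orthonormal, so the right sides sum over $b$ to at most $\operatorname{tr}(K)/n\le1$. Since $\sum_b1/x_b\ge r^2/\operatorname{tr}X$, it follows that $S\succeq-(\operatorname{tr}X/r^2)I$. Hence

$$
\langle S,X-X^\star\rangle=-\langle S,X^\star\rangle\le B\operatorname{tr}X/r^2 .
$$

For a lower bound, write $S=\lambda I+\frac1n\mathcal A^*(\mathcal AX-\mu)-\frac\sigma nG$. The optimality of $X^\star$ gives $\langle\mathcal AX-\mu,\mathcal A(X-X^\star)\rangle\ge0$. Therefore

$$
\langle S,X-X^\star\rangle\ge\lambda(\operatorname{tr}X-\operatorname{tr}X^\star)-\frac\lambda2(\operatorname{tr}X+\operatorname{tr}X^\star)\ge\frac\lambda2\operatorname{tr}X-\frac{3\lambda}2B .
$$

The assumptions imply $r^2\ge2\rho\ge4B/\lambda$. Combining the two displays gives $\operatorname{tr}X\le6B$. Theorem 2, applied with $6B$ in place of $B$, excludes such points with probability at least $1-e^{-r^2}$.

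*Part (ii).* Apply Proposition 1 with

$$
\gamma_1=\frac n{r(r+1)},\qquad \gamma_2=\frac n{2(r+1)} .
$$

For small $c$, the condition on $\gamma_2$ follows from $r^2\le cB/\lambda$. The condition on $\gamma_1$ follows from $r^2(r+1)\le r^4\le c^2\rho^2$.

The resulting design has $\operatorname{tr}K\le n$. Every symmetric matrix is orthogonally similar to one with constant diagonal, so after a rotation of $\mathbb R^n$ we have $\|A_i\|_F^2=K_{ii}\le1$. The rotation does not change the law of $L_\lambda$. ∎

## A Additional related work

***Dimension counting.*** The condition $r^2\gtrsim n$ goes back to the rank bounds of Barvinok (1995) and Pataki (1998) and to their use by Burer and Monteiro (2005). The landscape theorems cited in the introduction show that the bad cost matrices form a null set. Below $\sqrt n$ the bad instances can have positive measure, so a quantitative estimate is needed. The exponent $r(r+1)/2+rj$ in our Jacobian bound is, for $j=1$, the count of Waldspurger and Waters (2020). The results of Du and Lee (2018) and Jang et al. (2024) need neither label noise nor norm bounds, and they remain stronger when $\rho\gg n$.

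***Well-conditioned problems.*** Under restricted isometry or strong convexity, the required rank is governed by the rank of the solution and a condition number (Bhojanapalli et al., 2016; Zhang, 2022). Under restricted strong convexity and smoothness, Kim et al. (2025) show that spurious LoRA solutions have high rank and large magnitude. Theorems 2 and 3 give a conclusion of this kind without a conditioning assumption. The example in Proposition 1, a multiple of a projector orthogonal to a rank-one target, has the same shape as Zhang's noiseless counterexamples.

***Max-Cut-type programs.*** Ranks below $\sqrt n$ are known to suffice for structured cost matrices (Rakoto Endor and Waldspurger, 2024; Wu, 2026). Ranks of solutions are studied by Bhardwaj and Narayanan (2026) and in the preprint *Optimal Rank and Stability of Random Semidefinite Programs* (arXiv:2612.48601). Mei et al. (2017) prove approximate optimality of second-order points by averaging the second-order condition over test directions. The bound on $S$ in Section 4.4 is an argument of that type.

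***Degrees of freedom and changes of variables.*** For convex estimators, Stein's formula links the dimension of the active face to the covariance between fit and noise (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012). Spurious points appear and disappear as the labels vary, so that formula does not apply to them, and Theorem 4 takes its place. A Jacobian change of variables on the noise also underlies objective perturbation in differential privacy (Chaudhuri et al., 2011). There injectivity comes from convexity, whereas here it comes from the added projector $P$.

## B Details from Section 3

### B.1 Proof of Theorem 3

Apply Theorem 4 with $\Omega=BI$ and $t=e$, so that $\|\Delta(y)\|_F^2\le4e^2B^2m(y)$. Let $\theta=8e^2B^2/r$ and

$$
f(v)=\sup_{\Delta\in\mathbb S^d}\varphi(v-\mathcal A\Delta)\,e^{-\|\Delta\|_F^2/(2\theta)} .
$$

The supremum is a ridge regression problem, whose value is

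$$
f(v)=(2\pi\sigma^2)^{-n/2}\exp\Big(-\tfrac12(v-\mu)^\top(\sigma^2I+\theta K)^{-1}(v-\mu)\Big).
$$

Hence $\int f=\det(I+\theta K/\sigma^2)^{1/2}$. For $y\in\mathcal B$, using $m(y)>r$,

$$
\varphi(y)\le e^{rm(y)/4}f(y+\mathcal A\Delta(y))\le e^{-r^2/4}\,e^{rm(y)/2}f(y+\mathcal A\Delta(y)).
$$

Integrate over $\mathcal B$ and use $8e^2\le60$. ∎

### B.2 Proof of Proposition 1

*The design.* Let $d=r+1$ and $\beta=B/8$. Write a matrix in $\mathbb S^d$ as

$$
X=\begin{pmatrix}M&b\\b^\top&X_{dd}\end{pmatrix},
$$

and set

$$
V=\operatorname{diag}(I_r,-1),\qquad D=\operatorname{diag}(I_r,r),\qquad X^\star=\operatorname{diag}(0,\dots,0,4\beta).
$$

Let $\Pi_1$ be the orthogonal projector onto traceless matrices supported on the block $M$. Let $\Pi_2$ be the orthogonal projector onto the span of $D$ and the matrices supported on $b$. Their ranks are $r(r+1)/2-1$ and $r+1$, and $\Pi=\Pi_1+\Pi_2$ projects onto $V^\perp$. Choose $\mathcal A$ with

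$$
\mathcal A^*\mathcal A=\gamma_1\Pi_1+\gamma_2\Pi_2 .
$$

We have $\operatorname{tr}X=\langle D,X\rangle-(r-1)X_{dd}$. Completing the square shows that, up to an additive constant, $nL_\lambda(U)$ equals

$$
F(X)=\tfrac12\|\mathcal A(X-Z)\|^2-n\lambda(r-1)X_{dd},
$$

where $Z=X^\star+W-(n\lambda/\gamma_2)D$ and $W=\sigma\mathcal A^\dagger g$. Here $X=UU^\top$ ranges over the singular PSD matrices.

*The good event.* The Gaussian matrix $W$ has covariance at most $\sigma^2/\gamma_1$ times the identity on $\mathbb S^d$, so $\mathbb E\|W\|_{\rm op}=O(\sigma\sqrt{r/\gamma_1})$. Its off-diagonal block $w\in\mathbb R^r$ satisfies $\mathbb E\,\gamma_2\|w\|^2=r\sigma^2/2$. Also, $\|(n\lambda/\gamma_2)D\|_{\rm op}=n\lambda r/\gamma_2\le\beta/8$. If the constant in the proposition is large enough, Markov's inequality shows that with probability at least $0.9$,

$$
\|Z-X^\star\|_{\rm op}\le\beta/4,\qquad\gamma_2\|w\|^2<\gamma_1\beta^2/32 .
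$$

We work on this event.

*A local minimizer.* Any $X$ with $\|\Pi(X-Z)\|_F\le\beta/4$ can be written as

$$
X=\operatorname{diag}(\theta I_r,\,4\beta-\theta)+X_0,\qquad\|X_0\|_{\rm op}\le\beta/2, \tag{7}
$$

where $\theta=\langle X-Z,V\rangle/\|V\|_F^2$. This matrix is positive definite when $\theta=2\beta$. If it is singular and PSD, then $\theta$ is within $\beta/2$ of either $0$ or $4\beta$.

Let $\mathcal V$ be the compact set of singular PSD matrices with $\|\Pi(X-Z)\|_F\le\beta/4$ and $\theta\ge2\beta$. On $\mathcal V$ we have $M\succeq3\beta I$ and $\|X\|_{\rm op}\le5\beta\le B$. Singularity then forces

$$
X_{dd}=b^\top M^{-1}b\le\|b\|^2/(3\beta).
$$

The ray $\{Z+\theta V:\theta\ge2\beta\}$ leaves the PSD cone at a point of $\mathcal V$, and $F\le0$ at that point. On the other hand, $\|\mathcal A(X-Z)\|^2\ge2\gamma_2\|b-w\|^2$, so on $\mathcal V$,

$$
n\lambda rX_{dd}\le\frac{\gamma_2}{12}\big(\|b-w\|^2+\|w\|^2\big)\le\frac14\|\mathcal A(X-Z)\|^2+\frac{\gamma_2}2\|w\|^2 .
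$$

At points of $\mathcal V$ with $\|\Pi(X-Z)\|_F=\beta/4$, this gives

$$
F(X)\ge\gamma_1\beta^2/64-\gamma_2\|w\|^2/2>0 .
$$

A minimizer $\hat X$ of $F$ over $\mathcal V$ therefore has $\|\Pi(\hat X-Z)\|_F<\beta/4$ and $\theta\ge7\beta/2$. It is thus a local minimizer among singular PSD matrices, and each of its factors $U$ is a local minimizer of $L_\lambda$.

*It is not global.* Move from $\hat X$ in the direction $-V$. The predictions do not change, and the trace decreases because $\operatorname{tr}V=r-1>0$. By (7), the path passes through a positive definite matrix at $\theta=2\beta$ and later reaches another singular PSD matrix. That matrix has rank at most $r$ and a strictly smaller objective. ∎

## C Other omitted proofs

### C.1 Proof of Lemma 5

We use two published inequalities.

- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $|\cdot|$ be a seminorm on a Euclidean space and let $\zeta$ be a standard Gaussian vector there. The Euclidean unit ball is covered by at most $\exp(C(\mathbb E|\zeta|)^2)$ unit balls of $|\cdot|$ whose centers lie in the Euclidean unit ball.
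- **Non-commutative Khintchine inequality** (Buchholz, 2001). For symmetric $M_i$ and an integer $k\ge1$, we have $\mathbb E\operatorname{tr}(\sum_ig_iM_i)^{2k}\le(2k)^k\operatorname{tr}(\sum_iM_i^2)^k$.

By scaling, assume that $B=1$. Let $T=\sum_iA_i^2=\mathbb EG^2$ and $\nu=\operatorname{tr}T=\operatorname{tr}K$. If $\nu=0$, take $\mathcal O=\{I\}$. Otherwise, let $\bar T$ be obtained from $T/\nu$ by truncating its eigenvalues at $1/r$. Let $\Pi$ project onto the eigenvectors whose eigenvalues were truncated, so that $\operatorname{rank}\Pi\le r$. Define

$$
\Omega_0=(I+r^2\bar T)^{-1},\qquad\Omega_1=(I+r^2T/\nu)^{-1}.
$$

Then $\Omega_0\preceq\Omega_1+\Pi/r$.

*The covering.* On $\mathbb R^{d\times r}$, consider the seminorm $|Z|=r\|\bar T^{1/2}Z\|_{\rm op}$. Chevet's inequality gives

$$
\mathbb E|\zeta|\le r\big(\|\bar T^{1/2}\|_F+\sqrt r\,\|\bar T^{1/2}\|_{\rm op}\big)\le2r .
$$

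So there are at most $e^{C_1r^2}$ centers $\hat U$ in the Frobenius unit ball such that every $U$ in that ball has $|U-\hat U|\le1$ for one of them. For $Z=U-\hat U$,

$$
\|\Omega_0^{-1/2}Z\|_{\rm op}^2\le\|Z\|_{\rm op}^2+|Z|^2\le5 .
$$

Hence $ZZ^\top\preceq5\Omega_0$, and

$$
UU^\top\preceq2\hat U\hat U^\top+10\,\Omega_0\preceq\Omega:=10(\Xi+\Omega_1),\qquad\Xi=\hat U\hat U^\top+\Pi/r .
$$

Let $\mathcal O$ consist of these matrices $\Omega$. Note that $\operatorname{tr}\Xi\le2$.

*The width.* Put $F=(\Xi^{1/2},\ \Omega_1^{1/2})\in\mathbb R^{d\times2d}$, so that $\Omega=10FF^\top$. The symmetric matrices $\Omega^{1/2}G\Omega^{1/2}$ and $10F^\top GF$ have the same nonzero eigenvalues. Write $\tilde G=\Omega_1^{1/2}G\Omega_1^{1/2}$. Splitting $F^\top GF$ into blocks and using $\Omega_1\preceq I$, we get

$$
\|F^\top GF\|_{(r)}\le\|\Xi^{1/2}G\Xi^{1/2}\|_*+2\|\Xi^{1/2}G\Omega_1^{1/2}\|_*+r\|\tilde G\|_{\rm op}\le5\|G\|_F+r\|\tilde G\|_{\rm op}.
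$$

For the first term, $\mathbb E\|G\|_F\le\sqrt\nu$. For the second, $\mathbb E\tilde G^2\preceq\Omega_1T$, and this matrix has trace at most $\nu$ and operator norm at most $\nu/r^2$. Thus $\operatorname{tr}(\mathbb E\tilde G^2)^k\le r^2(\nu/r^2)^k$. The Khintchine inequality with $k=\lceil\ln(2r)\rceil$ gives

$$
r\,\mathbb E\|\tilde G\|_{\rm op}\le\sqrt{2k}\;r^{1/k}\sqrt\nu\le C\sqrt{\nu\ln(2r)} .
$$

Therefore $w(\Omega)\le C\sqrt{\nu\ln(2r)}$. ∎
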